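\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[shortlabels]{enumitem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thesubsubsection}{\Alph{subsection}.\arabic{subsubsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Tree-based synthetic controls under spillovers:\\ Random forests as median regressions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
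\maketitle

\begin{abstract}
\noindent
Is a tree-based synthetic control protected when the treatment spills over to some control units? We answer by finding what a forest of CART trees predicts at arbitrary inputs, including inputs unlike any seen in training. Consider a factor model with $T_0$ pre-treatment periods and many more than $\log T_0$ controls. Although it is trained by least squares, the forest asymptotically runs a least absolute deviations regression of the controls on their unknown loadings. We prove this for any number of factors when one control is tried per split, and for one factor with separated loadings when $q$ controls are tried. With one factor and nearly equal loadings, the breakdown point is $1-2^{-1/q}$. For $q=1$, equal loadings and a linear outcome, no estimator has a smaller worst-case error. The protection is lost when $\log T_0$ is much larger than the number of controls.
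\end{abstract}

\section{Introduction}

A comparative case study needs control units that resemble the treated unit and are not touched by the treatment. These two demands pull against each other, since the closest comparisons are often neighbors, allies, or trading partners. The synthetic control of \citet{abadie} is a weighted average of control outcomes, so a spillover to any unit with positive weight passes directly into the estimate.

\citet{mn} replace the weighted average by a random forest \citep{breiman} and prove consistency when there are no spillovers. In their study of the relocation of the US embassy, they also suggest informally that the method is less exposed to spillovers than its linear competitors. Their reason is that the forest averages past outcomes of the treated unit, while the controls merely determine which periods enter the average. We ask whether this is right. How many controls may be affected, and how large is the resulting bias?

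Existing theory does not settle the matter, for two reasons. First, a spillover produces a combination of control outcomes that essentially never occurs before the treatment. Results for forests with many covariates, such as \citet{chi} and \citet{klusowski}, measure the error under the training distribution and are silent about such inputs. The pointwise results of \citet{wager}, \citet{davisnielsen}, and \citet{mn} need a covariate density bounded above and below, which rules out a growing number of controls that move together. Second, one can argue that a tree is unharmed if it never consults an affected control, as in the robustness certificates of \citet{levine}. With $N$ controls, $q$ of which are tried at each split, this covers $o(N/(q\log T_0))$ affected units. When a fixed fraction is affected, nearly every tree receives many wrong answers, and we need to know what it does with them.

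We show that it takes a median. More precisely, in a factor model the forest behaves as if it knew the loadings, estimated the current factors by a cross-sectional least absolute deviations (LAD) regression, and returned the corresponding outcome of the treated unit. The statement is uniform over all inputs in $\R^N$. It holds in particular for Gaussian noise, where the true regression function is a function of the least squares fit. Away from the training data, the forest therefore converges to something other than the conditional expectation. We know of no earlier result that identifies this limit.

The limit answers our question. The estimated treatment effect is consistent under all spillovers to $s$ controls if and only if $qs/N\to0$. With one factor we obtain the exact breakdown point, which is at most $1-2^{-1/q}$. Greedy selection of controls is thus costly: for $q=\sqrt N$, the default value mentioned by \citet{mn}, about $(\log 2)\sqrt N$ affected controls can dictate the prediction. For $q=1$ and equal loadings, the forest attains the smallest worst-case error of any estimator. Finally, the protection comes from the limited depth of the trees, and stratification alone does not provide it. If $\log T_0$ is much larger than $N$, the same forest returns the least squares fit and its breakdown point is zero.

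Spillovers have so far been handled by changing the estimator or the target. \citet{cao} specify their structure, \citet{wei} studies what can be learned when the structure is unknown, and \citet{he} combine estimated loadings with an explicit robust regression. The last approach is the closest to our limit, which the forest reaches without estimating any loadings. Our proof reads a branch of a tree as a sequential experiment. \citet{mei} also view CART as a sequential allocation over random candidate sets, in order to study its prediction risk. That adaptive yes-or-no questions can locate a median is an old idea; see \citet{horstein}, \citet{wu}, \citet{ying}, and \citet{kipnis}. We show that CART carries out such a scheme, and that the scheme converges with several factors, under constraints, and for an arbitrary input.

Section~\ref{sec:main} sets up the model and states the limit and its consequences. Section~\ref{sec:compare} compares the forest with other estimators and with a forest trained on a much longer history. Section~\ref{sec:conclusion} concludes. The Appendix lists the assumptions in full and contains the proofs.

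\section{Synthetic Controls with Spillovers}\label{sec:main}

\subsection{Framework}

At each time $t=1,\dots,T$ we observe the treated unit $Y_t$ and the controls $X_t=(X_t^{(1)},\dots,X_t^{(N)})$. Treatment starts after time $T_0$. The units share $r$ unobserved factors $F_t\in\Theta=[0,1]^r$:
\begin{equation}\label{model}
X_t^{(i)}=\lambda_i'F_t+U_t^{(i)}+\Delta_t^{(i)},\qquad Y_t=g(F_t)+\varepsilon_t+\tau_t .
\end{equation}
The treatment effect $\tau_t$ and the spillover $\Delta_t$ vanish for $t\le T_0$. At each date the $U_t^{(i)}$ are independent across $i$, with a symmetric distribution function $G$ such as the normal or the logistic. The researcher knows none of $r$, $\lambda_i$, $g$, and $G$. Trees are invariant to increasing transformations of the controls, so each control may also be observed on its own unknown scale.

Given a forest $\hat f$ fitted to the first $T_0$ periods, the estimator of \citet{mn} and its target are
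\[
\hat\tau=\frac1{T-T_0}\sum_{t>T_0}\bigl(Y_t-\hat f(X_t)\bigr),\qquad \bar\tau=\frac1{T-T_0}\sum_{t>T_0}\tau_t .
\]
The pre-treatment data are stationary and mixing. We ask much less afterwards. An \emph{$s$-scenario} is any specification of the post-treatment variables, for each $T_0$, in which
\begin{enumerate}[(i)]
\item $F_t\in\Theta$, and $U_t$ has independent entries with distribution $G$;
\item the post-treatment average of $\varepsilon_t$ tends to zero in probability;
\item each $\Delta_t$ has at most $s$ nonzero entries.
\end{enumerate}
The factors may thus change their distribution at the treatment date, in which case a before-after comparison fails. The spillovers may have any size. The affected units may change over time and may depend on all the data.

\subsection{The forest}

We use the $(\alpha,k,m)$ restrictions of \citet{mn} together with the CART criterion. Write $\#A$ for the number of pre-treatment observations in a node $A$, and $\bar Y(A)$ for their mean outcome. A split $(i,z)$ divides $A$ into $A_+=\{x\in A:x^{(i)}>z\}$ and $A_-=A\setminus A_+$. It is \emph{admissible} if both parts contain at least $\max\{k,\alpha\#A\}$ observations.

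At each node with $\#A\ge m$, we draw $q$ of the $N$ controls uniformly at random, independently of everything else, and call them the \emph{candidates}. Among the admissible splits on candidates we choose one that maximizes
\begin{equation}\label{score}
\frac{\sqrt{\#A_+\,\#A_-}}{\#A}\,\bigl|\bar Y(A_+)-\bar Y(A_-)\bigr| .
\end{equation}
The square of this score is the reduction in mean squared error. Ties, including the position of $z$ between two observations, are resolved by any fixed rule. A node with fewer than $m$ observations, or with no admissible split on a candidate, is a leaf. A tree predicts $\bar Y(A)$ on the leaf $A$, and $\hat f$ is the average of any number $B\ge1$ of trees. As in the theory of \citet{mn}, there is no bootstrap step. We write $\E_*$ for expectation over the random draws, given the data.

To see why a median appears, take one factor and $q=1$, and follow an input $x$ down a tree. After $j$ splits, the periods left in the node have factors close to some value $\theta_j$. The best split on a new control $i$ is then near $\lambda_i\theta_j$. The answer moves $\theta_j$ up or down by an amount of order $\lambda_i/j$, according to the \emph{sign} of $x^{(i)}-\lambda_i\theta_j$. The size of this residual is never recorded, because a tree of depth about $\log T_0$ rarely returns to the same control. These are the steps of a stochastic subgradient method for $\sum_i|x^{(i)}-\lambda_i\theta|$.

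\subsubsection{Theoretical results}

Assumptions (A) and (B) are stated in the Appendix. Assumption~(A) requires exponential $\beta$-mixing, a smooth increasing $g$, nondegenerate bounded loadings, and leaves with $k/(\log T_0)^4\to\infty$. For $r=1$ we number the controls so that $\lambda_1\ge\dots\ge\lambda_N>0$. Assumption~(B) requires $q\log T_0=o(N)$ and one of the following: either $q=1$, or $r=1$ and the two strongest candidates are rarely almost tied. The latter holds for evenly spaced loadings when $q=T_0^{o(1)}$. All limits are taken as $T_0\to\infty$.

\paragraph*{What the forest computes}
Let $p_i=\binom{N-i}{q-1}/\binom Nq$ be the probability that $i$ is the smallest index among the candidates. For $q=1$ this is $1/N$. Define the LAD criterion and its approximate minimizers by
\[
Q_x(\theta)=\sum_{i=1}^Np_i\,\bigl|x^{(i)}-\lambda_i'\theta\bigr|,\qquad
\Theta_\delta(x)=\Bigl\{\theta\in\Theta:Q_x(\theta)\le\min_\Theta Q_x+\delta\Bigr\}.
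\]

\begin{theorem}\label{thm:lad}
Under Assumptions (A) and (B), for every $\delta>0$,
\[
\sup_{x\in\R^N}\E_*\Bigl[\dist\bigl(\hat f(x),\,g(\Theta_\delta(x))\bigr)\Bigr]\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

\begin{remark}
The tolerance $\delta$ matters only at inputs where $Q_x$ is nearly flat at its minimum. Wherever the minimizer is well separated, the theorem says that $\hat f(x)=g(\arg\min_\Theta Q_x)+o_P(1)$.
\end{remark}

\paragraph*{Consistency and breakdown}
With one factor, the minimizer is a weighted median of the ratios $x^{(i)}/\lambda_i$, truncated to $[0,1]$. The weights, and the largest total weight of $s$ controls, are
\[
w_i=\frac{p_i\lambda_i}{\sum_lp_l\lambda_l},\qquad \omega=w_1+\dots+w_s .
\]

\begin{theorem}\label{thm:break}
Let Assumptions (A) and (B) hold.
\begin{enumerate}[(1)]
\item $\hat\tau-\bar\tau\to0$ in probability in every $s$-scenario if and only if $qs/N\to0$.
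\item If $r=1$ and $\limsup\omega<1/2$, then in every $s$-scenario
\[
|\hat\tau-\bar\tau|\le\frac{\max g'}{\lambda_N}\,G^{-1}\bigl(\tfrac12+\omega\bigr)+o_P(1).
\]
\item If $r=1$ and $\liminf\omega>1/2$, then a sufficiently large constant spillover to the controls $1,\dots,s$ gives $\hat f(X_t)\to g(1)$ in probability, uniformly in $t>T_0$, whatever the factors are.
\end{enumerate}
\end{theorem}

Below $\omega=1/2$, the error is bounded by a multiple of the noise-to-signal ratio $1/\lambda_N$, however large the spillovers. Above it, the spillovers decide the prediction, however small the noise. In this sense the method breaks down exactly at $\omega=1/2$. Since the loadings are decreasing,
\[
\omega\ \ge\ p_1+\dots+p_s\ =\ 1-\binom{N-s}{q}\Big/\binom Nq\ \ge\ 1-(1-s/N)^q ,
\]
and both inequalities are equalities up to $o(1)$ when $\lambda_1/\lambda_N\to1$. The breakdown fraction $s/N$ is therefore at most
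\[
1-2^{-1/q},
\]
and it is asymptotically equal to this value for nearly equal loadings. For $q=1,2,3$ the values are $0.50$, $0.29$, and $0.21$. For growing $q$, the corresponding number of controls is about $(\log2)N/q$. Validation on pre-treatment data cannot reveal this cost of a large $q$, since those data contain no spillovers.

In the stationary setting, the sufficient condition in part (1) does not depend on the CART criterion or on the absence of ties.

\begin{proposition}\label{prop:any}
Let Assumption (A) hold, with (A1) extending to time $T$, and let $(T-T_0)/\log T_0\to\infty$. Replace \eqref{score} by any rule that selects an admissible split on a candidate, using the pre-treatment data and the draws made so far on the branch. Suppose that $q(s+\log T_0)=o(N)$, and that $q$ is bounded if $r\ge2$. Then $\hat\tau-\bar\tau\to0$ in probability in every such $s$-scenario.
\end{proposition}

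\section{Comparing Methods}\label{sec:compare}

\subsection{Other estimators}

Take one factor, equal loadings $\lambda$, standard normal noise, and $g(\theta)=\theta$. Suppose that a fixed tenth of the controls is shifted by $\Delta>0$. A linear synthetic control with equal weights has bias $0.1\Delta/\lambda$ in absolute value. By Theorem~\ref{thm:lad}, the asymptotic bias of the forest with $q=1$ is at most $G^{-1}(0.5/0.9)/\lambda\approx0.14/\lambda$ for every $\Delta$. For small $\Delta$ the two biases agree to first order, so the forest's advantage concerns large spillovers.

The next result shows that a method designed for robustness could not improve on the forest in the worst case. It transfers the minimax property of the median, due to \citet{huber}.

\begin{theorem}\label{thm:minimax}
Let Assumptions (A) and (B) hold with $r=q=1$, $\lambda_i=\lambda$ fixed, and $g(\theta)=\theta$. Suppose that $\log T=O(\log T_0)$, that $s/N\to\rho\in(0,1/2)$, and that $b=G^{-1}(\frac12+\rho)/\lambda\le\frac12$. Then $|\hat\tau-\bar\tau|\le b+o_P(1)$ in every $s$-scenario. Conversely, let $\tilde\tau$ be any estimator, even one that knows the model, and let $0<b'<b$. There is an $s$-scenario in which
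\[
\liminf\PP\bigl(|\tilde\tau-\bar\tau|\ge b'\bigr)\ge\tfrac12 .
\]
\end{theorem}

\subsection{A longer pre-treatment period}

Theorem~\ref{thm:lad} needs more controls than a tree has levels. In the opposite regime, a tree asks about each control many times and learns the size of every residual. Let $\theta^{\rm LS}(x)$ minimize $\sum_i(x^{(i)}-\lambda_i'\theta)^2$ over $\Theta$.

\begin{theorem}\label{thm:ls}
Let Assumption (A) hold with $G$ standard normal and $q=1$. If $N\to\infty$ and $N=o(\log T_0)$, then for every $K$,
\[
\sup_{|x|^2\le KN}\E_*\bigl|\hat f(x)-g(\theta^{\rm LS}(x))\bigr|\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

With one factor, a large constant spillover to any positive fraction of the controls pushes $\theta^{\rm LS}$ to $1$. With equal loadings, the same algorithm thus has breakdown point $1/2$ when $\log T_0\ll N$ and breakdown point $0$ when $\log T_0\gg N$. More data bring the forest closer to the conditional expectation, which is not robust.

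\section{Conclusion}\label{sec:conclusion}

A tree-based synthetic control with many controls is robust to spillovers, because its trees implicitly run a median regression across the controls. The protection is greatest when split directions are random, and it shrinks in proportion to $1/q$ when the best of $q$ controls is selected. Where spillovers are a concern, this is a reason to keep $q$ small.

The results are asymptotic. Convergence is driven by the depth of the trees and may be slow, and we have not obtained a rate. For $r\ge2$ together with $q\ge2$ we have only Proposition~\ref{prop:any}. The exact limit in that case, and in the intermediate regime $\log T_0\asymp N$, remains open.

\appendix
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\numberwithin{equation}{section}
\section{Proofs}

Write $n=T_0$. The quantities $r$, $\alpha$, $G$, and $g$ are fixed, and everything else may depend on $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the input $x$, and that may change from line to line.

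\medskip\noindent\textbf{Assumption (A):}
\begin{enumerate}[label=(A\arabic*)]
\item The sequence $(F_t,U_t,\varepsilon_t)_{t\le T_0}$ is stationary, with $\beta$-mixing coefficients $\beta(l)\le CNe^{-cl}$. Moreover, $|\varepsilon_t|\le C$ and $\E[\varepsilon_t\mid F_t,U_t]=0$.
\item $F_1$ has a density on $\Theta$ with values in $[c,C]$. The $U_1^{(i)}$ are independent of each other and of $F_1$, with density $G'=e^{-V}$, where $V$ is even and twice continuously differentiable and $0<V''\le C$. The function $H=G'/\sqrt{G(1-G)}$ has its unique maximum at $0$.
\item $g$ is twice continuously differentiable on $\Theta$, with strictly positive partial derivatives.
\item $|\lambda_i|\le C$. If $r=1$, then $\lambda_1\ge\dots\ge\lambda_N\ge c$. If $r\ge2$, then
\[
\lim_{\gamma\downarrow0}\ \limsup_{n\to\infty}\ \sup_{|v|=1}\ N^{-1}\bigl|\{i:|\lambda_i'v|\le\gamma\}\bigr|=0 .
\]
\item $\alpha\in(0,1/2)$, $k/(\log n)^4\to\infty$, $2k\le m=n^{o(1)}$, and $N\le n^C$.
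\end{enumerate}

\noindent\textbf{Assumption (B):}
\begin{enumerate}[label=(B\arabic*)]
\item $q\log n=o(N)$.
\item Either $q=1$, in which case we put $\eta=1$, or $r=1$ and there is $\eta\in(0,1]$ with $\eta^{-1}=n^{o(1)}$ such that, with probability tending to one, the two largest loadings among $q$ random candidates differ by at least $\eta$.
\end{enumerate}

The factor $N$ in (A1) allows each control to have its own autoregressive noise. For logistic noise, $H^2=G(1-G)$, so (A2) holds. For normal noise, enclosing a square in a disc gives $(2G(u)-1)^2<1-e^{-u^2}$ for $u\ne0$, which is the inequality $H(u)<H(0)$. Part (A4) implies $N^{-1}\sum_i\lambda_i\lambda_i'\succeq cI$ for large $n$. Part (B2) holds with $\eta=\ell/(q\log n)$ if the loadings are evenly spaced on an interval of length $\ell\le1$ and $q/\ell=n^{o(1)}$. In particular, it allows $\lambda_1/\lambda_N\to1$.

\subsection{Nodes and their likelihoods}

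Every split removes at least a fraction $\alpha$ of the observations. Hence there is an integer $d$ of order $\log n$ such that all nodes have depth less than $d$. For a rectangle $R$, let $\mu(R)=\PP(X_1\in R)$. We write $\E_R$, $\Var_R$, and $\Cov_R$ for moments of $F=F_1$ given $X_1\in R$, and put $\xi(R)=\E_R[g(F)]=\E[Y_1\mid X_1\in R]$. The first lemma is a concentration bound of the kind introduced by \citet{wager}.

\begin{lemma}\label{lem:conc}
Under Assumption (A), there is an event $\mathcal E$, determined by the pre-treatment data and with $\PP(\mathcal E)\to1$, on which
\[
\Bigl|\frac{\#R}{n\mu(R)}-1\Bigr|+|\bar Y(R)-\xi(R)|\le C\sqrt{\frac{(\log n)^3}{\#R}}
\]
for all rectangles $R$ that restrict at most $d$ coordinates and satisfy $\max\{\#R,n\mu(R)\}\ge k$.
\end{lemma}

\begin{proof}
Consider first the rectangles whose endpoints are marginal quantiles of orders in $\{0,n^{-2},2n^{-2},\dots,1\}$. There are at most $\exp(C(\log n)^2)$ of them. Divide the dates into residue classes modulo $l=\lceil C\log n\rceil$. The observations in one class are within total variation distance $n\beta(l)\le1/n$ of an independent sample \citep{yu}. Apply Bernstein's inequality and a union bound within each class, and add over the classes. With probability tending to one, all these rectangles satisfy
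\begin{equation}\label{bern}
|\#R-n\mu(R)|+\Bigl|\sum_{t\le n}Y_t1_R(X_t)-n\mu(R)\xi(R)\Bigr|\le C\Bigl(\sqrt{n\mu(R)(\log n)^3}+(\log n)^3\Bigr).
\end{equation}
Any other $R$ lies between two of them whose probabilities differ by at most $2d/n^2$. Since $Y_t$ is bounded, \eqref{bern} extends to $R$ with a larger constant. The claim follows because $k/(\log n)^3\to\infty$.
\end{proof}

From now on we work on $\mathcal E$ and take $n$ large. For a split $(i,z)$ of a node $A$, let $\pi=\mu(A_+)/\mu(A)$. Lemma~\ref{lem:conc} has three consequences.
\begin{enumerate}[label=(E\arabic*)]
\item Every admissible split has $\alpha/2\le\pi\le1-\alpha/2$, and every leaf has $\bar Y(A)=\xi(A)+o(1)$.
\item If $\#A\ge3m$, every split with $\pi=1/2+o(1)$ is admissible. So leaves have fewer than $3m$ observations, and their depth is at least $\log(n/3m)/\log(1/\alpha)\ge c\log n$.
\item The score \eqref{score} of an admissible split is within $C\sqrt{(\log n)^3/\#A}$ of
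\[
K_A(i,z)=\sqrt{\pi(1-\pi)}\,|\xi(A_+)-\xi(A_-)| .
\]
\end{enumerate}

For an interval $J$, let $L_J(y)=\log\PP(y+U\in J)$, where $U\sim G$. The log-likelihood of a node $A=J_1\times\dots\times J_N$ is
\[
\LL_A(\theta)=\log\PP(X_1\in A\mid F_1=\theta)=\sum_{i=1}^NL_{J_i}(\lambda_i'\theta).
\]
Given $X_1\in A$, the density of $F$ is proportional to its unconditional density times $e^{\LL_A}$. Let $\theta_A$ be a maximizer of $\LL_A$ over $\Theta$.

\begin{lemma}\label{lem:lik}
Let Assumption (A) hold, and let $A$ be a node of a tree with admissible splits.
\begin{enumerate}[(a)]
\item If $A'$ is a child of $A$, then $\phi=\LL_{A'}-\LL_A$, its gradient, and its Hessian are bounded by $C$ on $\Theta$.
\item On $\Theta$ we have $\nabla^2\LL_A\preceq-c\sum_i\lambda_i\lambda_i'$, where the sum is over the controls split exactly once on the way to $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
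Marginals of log-concave functions are log-concave \citep{prekopa}, so $L_J''\le0$. Differentiating under the integral gives $L_J''(y)=\Var(V'(U))-\E[V''(U)]\ge-C$, with both moments conditional on $y+U\in J$.

For (a), write $\phi(\theta)=\psi(\lambda_i'\theta)$, where $\psi=L_{J'}-L_J$ and $J'\subset J$. On the whole line, $\psi\le0$ and $|\psi''|\le C$. By (E1), $\E_A[e^{\phi(F)}]\ge\alpha/2$, so $\psi(y_0)\ge\log(\alpha/2)$ at some $y_0\in\lambda_i'\Theta$. The inequalities
\[
0\ge\psi(y_0\pm1)\ge\psi(y_0)\pm\psi'(y_0)-C
\]
show that $|\psi'(y_0)|\le C$. Since $\lambda_i'\Theta$ is bounded, (a) follows.

For (b), let control $i$ be split exactly once, at $z$. In the node where this happened, $\pi$ was an average of values $G(\lambda_i'\theta-z)$, so (E1) gives $|z|\le C$. The control contributes $\log G(\pm(\lambda_i'\theta-z))$ to $\LL_A$. As $V'$ is strictly increasing, $G'(u)=-\int_{-\infty}^uV'G'>-V'(u)G(u)$. Therefore
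\[
(\log G)''=-\frac{G'}{G}\Bigl(V'+\frac{G'}{G}\Bigr)<0,
\]
and by continuity it is at most $-c$ on the relevant bounded range. All other contributions are concave.
\end{proof}

Fix a small constant $c_0>0$. We call a node $A$ at depth $j$ \emph{regular} if $\nabla^2\LL_A\preceq-c_0jI$ on $\Theta$. The next lemma identifies the split that CART makes in such a node.

\begin{lemma}\label{lem:cart}
Let Assumption (A) hold. Let $A$ be a regular node at depth $j$, where $j\to\infty$, and put $v=\Cov_A(F,g(F))\in\R^r$.
\begin{enumerate}[(a)]
\item We have $\xi(A)=g(\theta_A)+o(1)$ and $v\ne0$.
\item Suppose that $\#A\ge m\eta^{-2}(\log n)^9$ for some $\eta\in(0,1]$. Suppose also that every candidate $i$ is unrestricted in $A$ and satisfies $|\lambda_i'v|\ge j^{-1/4}|v|$. Then the chosen split $(i,z)$ has $z=\lambda_i'\theta_A+o(1)$.
\item If, in addition, $r=1$, then no candidate has a loading of $\lambda_i+\eta$ or more.
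\end{enumerate}
The $o(1)$ terms are bounded by functions of $j$ and $n$ alone.
\end{lemma}

\begin{proof}
Let $a_l=|\partial_l\LL_A(\theta_A)|$, which is at most $Cj$ by Lemma~\ref{lem:lik}. Since $\Theta$ is a box, the first-order conditions give $\nabla\LL_A(\theta_A)'h=-\sum_la_l|h_l|$ whenever $\theta_A+h\in\Theta$. Hence
\[
\sum_l\bigl(a_l|h_l|+cjh_l^2\bigr)\le\LL_A(\theta_A)-\LL_A(\theta_A+h)\le\sum_l\bigl(a_l|h_l|+Cjh_l^2\bigr).
\]
Rescale by $y_l=(a_l+\sqrt j)h_l$. The left side is at least $c|y|-C$, and the right side is at most $C$ when $\max_l|y_l|\le1$. For $j\ge4$, the rescaled box contains a unit cube with a corner at $0$. So the conditional density of the rescaled $F-\theta_A$ is at most $Ce^{-c|y|}$ everywhere and at least $c$ on that cube. Put $\sigma=\max_l(a_l+\sqrt j)^{-1}$. Using (A3) for the last bound, we obtain
\begin{equation}\label{moments}
\frac{c}{\log n}\le\sigma\le j^{-1/2},\qquad \E_A|F-\theta_A|^3\le C\sigma^3,\qquad \Var_A\bigl(\nabla g(\theta_A)'F\bigr)\ge c\sigma^2 .
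\end{equation}
A Taylor expansion of $g$ gives $\nabla g(\theta_A)'v\ge c\sigma^2-C\sigma^3$, so $|v|\ge c\sigma^2$. This proves (a).

For (b), consider an admissible split $(i,z)$ on a candidate, and let $u=\lambda_i'\theta_A-z$. Since $i$ is unrestricted in $A$,
\[
\pi=\E_A[G(\lambda_i'F-z)],\qquad K_A(i,z)=\frac{|\Cov_A(g(F),G(\lambda_i'F-z))|}{\sqrt{\pi(1-\pi)}} .
\]
By (E1), $|u|\le C$. Expanding $G$ around $u$ and using \eqref{moments}, we find that $\pi=G(u)+O(\sigma)$ and that the covariance is $G'(u)\lambda_i'v+O(\sigma^3)$. By assumption, $|\lambda_i'v|\ge c\sigma^{5/2}$. The sampling error in (E3) is at most
\begin{equation}\label{samp}
C\eta(\log n)^{-3}=o(\eta\sigma^{5/2}).
\end{equation}
The score of the split is therefore $|\lambda_i'v|\,(H(u)+o(1))$. The split with $u=0$ is admissible by (E2). So the best split on control $i$ has $H(u)\ge H(0)-o(1)$, and (A2) gives $u=o(1)$.

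For (c), let $\pi=1/2+o(1)$ belong to the chosen split. For $\lambda\in[\lambda_i,\lambda_1]$, define $z(\lambda)$ by $\E_A[G(\lambda F-z(\lambda))]=\pi$. This function is bounded, so $W=G'(\lambda F-z(\lambda))\ge c$. Its derivative is $f_0=\E_A[FW]/\E_A[W]\in[0,1]$. Since $\E_A[(F-f_0)W]=0$,
\[
\frac{d}{d\lambda}\Cov_A\bigl(g(F),G(\lambda F-z(\lambda))\bigr)
=\E_A\bigl[(g(F)-g(f_0))(F-f_0)W\bigr]\ge c\Var_A(F)\ge c\sigma^2 .
\]
The covariance is nonnegative because both functions are increasing. If a candidate $i'$ had $\lambda_{i'}\ge\lambda_i+\eta$, the split $(i',z(\lambda_{i'}))$ would be admissible by (E2) and would raise $K_A$ by at least $c\eta\sigma^2$. By \eqref{samp}, its score would exceed that of the chosen split, a contradiction.
\end{proof}

\subsection{The limit of the forest}

The next lemma is deterministic. It shows that the maximizers of the successive likelihoods solve a different optimization problem, provided that each new gradient points downhill for that problem on average. We use the passage to a differential inclusion and the chain rule argument familiar from \citet{benaim} and \citet{ddkl}. An additional step is needed because our iterates can rest on the boundary of $\Theta$ while the new gradients point inward.

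\begin{lemma}\label{lem:det}
Fix $c_0,C_0>0$. For every $\delta>0$ there is $\gamma>0$ with the following property. Let $D\ge1/\gamma$, let $Q$ be $C_0$-Lipschitz on $\Theta$, and let $\phi_0,\dots,\phi_{D-1}$ have gradients and Hessians bounded by $C_0$ on $\Theta$. Let $\theta_j$ maximize $\LL_j=\sum_{l<j}\phi_l$ over $\Theta$. Suppose that $\nabla^2\LL_j\preceq-c_0jI$ for $\gamma D\le j\le D$, and that
\begin{equation}\label{drift}
\sum_{l=j}^{j'-1}\nabla\phi_l(\theta_l)'(\theta-\theta_l)\ \ge\ \sum_{l=j}^{j'-1}\bigl(Q(\theta_l)-Q(\theta)\bigr)-\gamma D
\end{equation}
for all $0\le j<j'\le D$ and $\theta\in\Theta$. Then $Q(\theta_D)\le\min_\Theta Q+\delta$.
\end{lemma}

\begin{proof}
Suppose not. Take a sequence of counterexamples with $\gamma\to0$, normalized so that $\min Q=0$. For $\gamma D\le j<j'\le D$, the first-order conditions give
\[
\nabla\LL_j(\theta_j)'(\theta_{j'}-\theta_j)\le0\le\nabla\LL_{j'}(\theta_{j'})'(\theta_{j'}-\theta_j).
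\]
Together with the strong concavity of $\LL_j$, this yields
\begin{equation}\label{mono}
c_0j\,|\theta_{j'}-\theta_j|^2\le\sum_{l=j}^{j'-1}\nabla\phi_l(\theta_{j'})'(\theta_{j'}-\theta_j).
\end{equation}
In particular, $|\theta_{j'}-\theta_j|\le C(j'-j)/j$. We may therefore pass to a subsequence along which three limits exist. The functions $Q$ converge uniformly to a Lipschitz function $Q_\infty\ge0$. The paths $t\mapsto\theta_{\lfloor tD\rfloor}$ converge locally uniformly on $(0,1]$ to a locally Lipschitz path $\vartheta$. The bounded functions $t\mapsto\nabla\phi_{\lfloor tD\rfloor}(\theta_{\lfloor tD\rfloor})$ converge weakly in $L^2(0,1)$ to a function $\zeta$. By construction, $Q_\infty(\vartheta(1))\ge\delta$.

Divide \eqref{drift} by $D$, pass to the limit, and apply Lebesgue's differentiation theorem for a countable dense set of $\theta$. For almost every $t$,
\[
Q_\infty(\theta)+\zeta(t)'\theta\ \ge\ Q_\infty(\vartheta(t))+\zeta(t)'\vartheta(t)\qquad\text{for all }\theta\in\Theta .
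\]
Thus $u\mapsto Q_\infty(\vartheta(u))+\zeta(t)'\vartheta(u)$ has a minimum at $u=t$. It follows that $\frac{d}{dt}Q_\infty(\vartheta(t))=-\zeta(t)'\dot\vartheta(t)$ almost everywhere.

In \eqref{mono}, replacing $\nabla\phi_l(\theta_{j'})$ by $\nabla\phi_l(\theta_l)$ costs at most $C(j'-j)^3/j^2$. In the limit, for $0<t<t'\le1$,
\[
c_0t\,|\vartheta(t')-\vartheta(t)|^2\le\Bigl(\int_t^{t'}\zeta\Bigr)'\bigl(\vartheta(t')-\vartheta(t)\bigr)+C\frac{(t'-t)^3}{t^2}.
\]
Divide by $(t'-t)^2$ and let $t'\downarrow t$. We get $c_0t|\dot\vartheta|^2\le\zeta'\dot\vartheta$ almost everywhere. Consequently,
\begin{equation}\label{energy}
Q_\infty\circ\vartheta\text{ is nonincreasing}\qquad\text{and}\qquad\int_0^1u\,|\dot\vartheta(u)|^2\,du<\infty .
\end{equation}

Finally, let $\theta^*$ minimize $Q$. The first-order condition at $\theta_j$ and \eqref{drift} give
\[
0\ge\sum_{l<j}\nabla\phi_l(\theta_j)'(\theta^*-\theta_j)\ge\sum_{l<j}\bigl(Q(\theta_l)-C|\theta_l-\theta_j|\bigr)-\gamma D .
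\]
Take $j=\lfloor tD\rfloor$ and pass to the limit. By \eqref{energy}, Fubini's theorem, and the Cauchy--Schwarz inequality,
\[
t\delta\le\int_0^tQ_\infty(\vartheta(u))\,du\le C\int_0^t|\vartheta(u)-\vartheta(t)|\,du\le C\int_0^tu|\dot\vartheta(u)|\,du\le Ct\Bigl(\int_0^tu|\dot\vartheta(u)|^2du\Bigr)^{1/2}.
\]
The last integral tends to zero as $t\downarrow0$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lad}]
The set $\Theta_\delta(x)$ is convex, so $g(\Theta_\delta(x))$ is an interval, and the distance to it is a convex function. Predictions are bounded. It is therefore enough to take an arbitrary sequence of data sets in $\mathcal E$ and inputs $x$, and to show for one tree that the distance tends to zero in probability. Only the candidate sets are now random.

Let $A_0\supset\dots\supset A_D$ be the nodes containing $x$, so that $c\log n\le D\le d$. Write $\LL_j=\LL_{A_j}$, $\theta_j=\theta_{A_j}$, and $\phi_j=\LL_{j+1}-\LL_j$. The candidate sets along the branch may be taken from an independent sequence $S_0,S_1,\dots$. The node $A_j$, and whether it is a leaf, are determined by $S_0,\dots,S_{j-1}$, except that a node with fewer than $3m$ observations may turn out to have no admissible split. In that case we stop after the draw; this affects at most one term in each sum below. Let $I_j=\min S_j$, so that $\PP(I_j=i)=p_i$.

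\emph{Most nodes are regular.} Call step $j$ \emph{stale} if $S_j$ contains a control already restricted in $A_j$. This has conditional probability at most $qd/N=o(1)$, so there are $o_P(\log n)$ stale steps. At most twice as many steps split a control that is split more than once. If $r=1$, all loadings are at least $c$. If $r\ge2$, then $q=1$ and the split controls are independent and uniform, so Kolmogorov's inequality gives
\[
\max_{j\le d}\Bigl\|\sum_{l<j}\lambda_{I_l}\lambda_{I_l}'-\frac jN\sum_i\lambda_i\lambda_i'\Bigr\|=o_P(\log n).
\]
In either case, Lemma~\ref{lem:lik}(b) provides $c_0>0$ and a deterministic sequence $j_n\to\infty$, with $j_n=o(\log n)$, such that all $A_j$ with $j_n\le j\le D$ are regular with probability tending to one.

\emph{Most splits are central.} Discard the stale steps and the steps with $j<j_n$. Discard those with $\#A_j<m\eta^{-2}(\log n)^9$; there are $o(\log n)$ of them, because this bound is $n^{o(1)}$ and node sizes decrease geometrically. Discard those in which a candidate violates $|\lambda_i'v|\ge j^{-1/4}|v|$. For $r=1$ and $j\ge j_n$ this cannot happen. For $r\ge2$ it has conditional probability $o(1)$ by (A4), since $v$ is determined before $S_j$ is drawn. If $q\ge2$, also discard the steps in which the two largest loadings differ by less than $\eta$. In total, $o_P(\log n)$ steps are discarded. By Lemma~\ref{lem:cart}, each remaining step splits control $I_j$ at a point $z_j=\lambda_{I_j}'\theta_j+o(1)$.

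\emph{The gradients point downhill.} Consider a remaining step and put $i=I_j$. Let $e=1$ if $x^{(i)}>z_j$, and $e=-1$ otherwise. Then $\phi_j(\theta)=\log G(e(\lambda_i'\theta-z_j))$, so $\nabla\phi_j(\theta_j)=\kappa e\lambda_i+o(1)$ with $\kappa=2G'(0)$. Moreover, $e(x^{(i)}-z_j)=|x^{(i)}-z_j|$, and hence
\[
e\lambda_i'(\theta-\theta_j)=e(x^{(i)}-\lambda_i'\theta_j)-e(x^{(i)}-\lambda_i'\theta)\ge Z_j(\theta)-o(1),
\]
where
\[
Z_j(\theta)=\bigl|x^{(I_j)}-\lambda_{I_j}'\theta_j\bigr|-\bigl|x^{(I_j)}-\lambda_{I_j}'\theta\bigr| .
\]
At every step, discarded or not, $Z_j(\theta)$ is bounded and Lipschitz in $\theta$, with constants that do not depend on $x$. Its conditional mean given the earlier draws is $Q_x(\theta_j)-Q_x(\theta)$. By Doob's maximal inequality on a finite net of $\Theta$, the partial sums of the centered $Z_j(\theta)$ are $o_P(\log n)$, uniformly in $\theta$ and in the range of summation. Each discarded step contributes $O(1)$ by Lemma~\ref{lem:lik}(a).

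Thus, for every fixed $\gamma>0$, the hypotheses of Lemma~\ref{lem:det} hold for $Q=\kappa Q_x$ with probability tending to one. Hence $\PP(\theta_D\in\Theta_\delta(x))\to1$. By (E1) and Lemma~\ref{lem:cart}(a), the tree predicts $g(\theta_D)+o(1)$.
\end{proof}

\subsection{Treatment effects under spillovers}

In every $s$-scenario,
\[
\hat\tau-\bar\tau=\frac1{T-T_0}\sum_{t>T_0}\bigl(g(F_t)-\hat f(X_t)\bigr)+o_P(1).
\]
The summands are bounded, so it is enough to treat a single date with bounds that are uniform in $t$. Theorem~\ref{thm:lad} applies at $x=X_t$, because the draws are independent of all data. We repeatedly use that $\max_ip_i=q/N\to0$, so that $p$-weighted and $w$-weighted averages of bounded independent variables are within $o_P(1)$ of their means.

\begin{proof}[Proof of Theorem~\ref{thm:break}]
(1) Let $qs/N\to0$. For bounded $h$, the affected controls change $Q_{X_t}(F_t+h)-Q_{X_t}(F_t)$ by at most $Cqs/N$. Without them, this difference is
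\[
\sum_ip_i\bigl(|U_t^{(i)}-\lambda_i'h|-|U_t^{(i)}|\bigr).
\]
The sum is Lipschitz in $h$, so it is uniformly within $o_P(1)$ of its mean. The mean is at least $c\sum_ip_i(\lambda_i'h)^2\ge c|h|^2$. Hence $\Theta_\delta(X_t)$ lies within distance $C\sqrt\delta+o_P(1)$ of $F_t$. Apply Theorem~\ref{thm:lad} and let $\delta\downarrow0$.

Conversely, let $qs/N\ge c$ along a subsequence, so that $\sum_{i\le s}p_i\ge1-e^{-c}$. Let $\lambda_{i1}$ be the first entry of $\lambda_i$. Take $F_t=0$ and $\Delta_t^{(i)}=\operatorname{sign}(\lambda_{i1})$ for $i\le s$. The function $\theta\mapsto\E[Q_{X_t}(\theta)]$ has a bounded Hessian. By (A4), its first partial derivative at $0$ is
\[
-(2G(1)-1)\sum_{i\le s}p_i|\lambda_{i1}|\le-c .
\]
So $\min_\Theta Q_{X_t}\le Q_{X_t}(0)-c$ with probability tending to one. Since $Q_{X_t}$ is Lipschitz, for small $\delta$ the set $\Theta_\delta(X_t)$ then avoids a fixed neighborhood of $0$. By (A3) and Theorem~\ref{thm:lad}, $\hat f(X_t)\ge g(0)+c-o_P(1)$.

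(2) The right derivative of $Q_{X_t}$ is $(2W_t(\theta)-1)\sum_ip_i\lambda_i$, where
\[
W_t(\theta)=\sum_iw_i\,1\{X_t^{(i)}\le\lambda_i\theta\}.
\]
Fix a small $\gamma>0$ and put $b=G^{-1}(\frac12+\omega+2\gamma)/\lambda_N$. The $w_i$ are nonincreasing, so the affected controls have total weight at most $\omega$. Therefore, with probability tending to one,
\[
W_t(F_t+b)\ge\sum_iw_i1\{U_t^{(i)}\le\lambda_Nb\}-\omega\ge\tfrac12+\gamma .
\]
Then $Q_{X_t}$ increases at rate at least $c\gamma$ to the right of $F_t+b$. The same argument applies to the left of $F_t-b$. So $\Theta_\delta(X_t)$ lies within $b+\delta/(c\gamma)$ of $F_t$. Apply Theorem~\ref{thm:lad}, and let first $\delta$ and then $\gamma$ tend to zero.

(3) With a constant spillover $\Delta$ to the first $s$ controls, $W_t(1)\le1-\omega+G(\lambda_1-\Delta)+o_P(1)$. For large $\Delta$ this is at most $1/2-c$ with probability tending to one. Then $Q_{X_t}$ decreases at rate at least $c$ on $[0,1]$, and $\Theta_\delta(X_t)\subset[1-C\delta,1]$.
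\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Follow $X_t$ down one tree, with the notation of the proof of Theorem~\ref{thm:lad}. Lemmas~\ref{lem:conc}, \ref{lem:lik}, and \ref{lem:cart}(a) do not use the splitting criterion. Given all data, the expected number of steps that are stale or have an affected candidate is at most $dq(d+s)/N=o(d)$.

The leaf is regular with probability tending to one, for a suitable $c_0$. For $r=1$ this follows as before. For $r\ge2$ and bounded $q$, (A4) gives $c>0$ such that, for each unit vector $v$, all candidates at a step satisfy $|\lambda_i'v|\ge c$ with probability at least $1/2$. The law of large numbers on a finite net of unit vectors, together with Lemma~\ref{lem:lik}(b), then gives regularity.

Fix a small $\gamma>0$. A \emph{pattern} prescribes the turns at up to $\gamma d$ depths. Its branch follows the unaffected vector $(\lambda_i'F_t+U_t^{(i)})_i$ at all other depths. There are at most $\exp(C\gamma\log(1/\gamma)d)$ patterns. For each pattern, add up $\nabla\phi_j(F_t)$ over the unprescribed steps that split a control for the first time. Suppose for the moment that $(F_t,U_t)$ is independent of the pre-treatment data. Given those data, the tree, and $F_t$, each such turn has conditional probability $e^{\phi_j(F_t)}$. The terms are therefore bounded martingale differences. By the Azuma--Hoeffding inequality and a union bound, all these sums have norm at most $\gamma^{1/3}d$ with probability tending to one. By (A1), the same is true without independence when $t-T_0\ge C\log n$, which covers all but a vanishing fraction of the dates.

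With probability tending to one, the actual branch is that of a pattern. The omitted steps contribute at most $C\gamma d+o_P(d)$. Since $\gamma$ is arbitrary, $\nabla\LL_D(F_t)=o_P(d)$. Strong concavity and the first-order condition give $c_0D|\theta_D-F_t|\le|\nabla\LL_D(F_t)|$. So the tree predicts $g(F_t)+o_P(1)$, and by boundedness so does the forest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound is Theorem~\ref{thm:break}(2) with $\omega=s/N$. For the lower bound, consider the two cases $F_t=\frac12\pm b'$, with $\tau_t=\mp b'$ and $\varepsilon_t=0$ for $t>T_0$. In both, $Y_t=1/2$. The total variation distance between the two laws of an unaffected control is $2G(\lambda b')-1<2\rho$. Couple the two cases maximally, independently across controls and dates, and give them the same pre-treatment data.

By Hoeffding's inequality, with probability at least $1-Te^{-cN}$ the two vectors differ in at most $2s$ entries at every date. This probability tends to one by (B1). When it happens, changing at most $s$ entries of each vector makes them equal, and we take these changes as the spillovers. Otherwise we take no spillovers. The observed data in the two scenarios then coincide with probability tending to one, while the values of $\bar\tau$ differ by $2b'$. For each $T_0$, choose the scenario in which $\tilde\tau$ is more likely to err by at least $b'$.
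\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Fix a sequence of data sets in $\mathcal E$ and inputs with $|x|^2\le KN$. Let $A=J_1\times\dots\times J_N$ be the leaf of one tree that contains $x$. By (E2), the number $n_i$ of splits on control $i$ dominates a binomial variable with $\lfloor c\log n\rfloor$ trials and success probability $1/N$. So $n_i\to\infty$ in probability, uniformly in $i$.

Lemma~\ref{lem:lik}(a) at $\theta=0$ shows that both children of any node have conditional probability at least $c$ given $F_1=0$. Hence $\PP(U\in J_i)\le(1-c)^{n_i}$. Since $x^{(i)}\in J_i$, the length of $J_i$ tends to zero in probability, uniformly over the controls with $|x^{(i)}|\le K'$, for any fixed $K'\ge1$.

For normal noise, $L_J'(y)=\E[y+U\mid y+U\in J]-y$. The conditional mean for $J=J_i$ lies in the closure of $J_i$, and it lies between the conditional means for the two half-lines with endpoint $x^{(i)}$. Therefore
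\[
\sup_{\theta\in\Theta}\bigl|L_{J_i}'(\lambda_i'\theta)-(x^{(i)}-\lambda_i'\theta)\bigr|\le\min\bigl\{\text{length}(J_i),\,C(1+|x^{(i)}|)\bigr\}.
\]
Average this over $i$. The controls with $|x^{(i)}|>K'$ contribute at most $CK/K'$, and the others contribute $o_P(1)$. With $\ell(\theta)=-(2N)^{-1}\sum_i(x^{(i)}-\lambda_i'\theta)^2$, it follows that
\[
\LL_A(\theta)-\LL_A(\theta^{\rm LS})=N\bigl(\ell(\theta)-\ell(\theta^{\rm LS})+o_P(1)\bigr)\qquad\text{uniformly on }\Theta .
\]
By (A4) and $|x|^2\le KN$,
\[
-C|\theta-\theta^{\rm LS}|\le\ell(\theta)-\ell(\theta^{\rm LS})\le-c|\theta-\theta^{\rm LS}|^2 .
\]
Since $N\to\infty$ and the density of $F$ is bounded above and below, the law of $F$ given $X_1\in A$ concentrates at $\theta^{\rm LS}$. By (E1), the tree predicts $\xi(A)+o(1)=g(\theta^{\rm LS})+o_P(1)$. Predictions are bounded, so the claim follows for the forest.
\end{proof}

\end{document}
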